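# Benign Landscapes for All Plants Require Bounded Controller Order

Claude

*Autonomous unpublished manuscript*

## Abstract

LQG and $\mathcal H_\infty$ control have benign landscapes over dynamic policies with as many states as the plant. We ask which other closed-loop norms can share this property, for regular continuous-time plants and strictly proper linear policies.

Our first result covers every norm satisfying three mild axioms. If the $q$-th controller state lowers the optimal cost of a plant with $n$ states, $n_u$ controls and $n_y$ measurements, then an open set of plants with $n+7n_un_y$ states has a spurious local minimum at order $q$. This minimum is controllable, observable, and enclosed by a cost barrier. Hence a norm whose full-order landscape is benign for every plant never benefits from more than $n+7n_un_y-1$ controller states. For example, for each $1<p<\infty$ with $p\ne2$ and each controller order, $\mathcal H_p$ control has spurious local minima on some eight-state plants.

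Our second result concerns the worst-case variance over a set of disturbance spectra that is invariant under rearranging frequencies and channels. Either this criterion is an envelope of $\mathcal H_\infty$ entropies and order $n$ always suffices, or there is a plant for which no finite order suffices. In the latter case, spurious local minima occur at arbitrarily high controller orders for plants of one fixed order.

## 1 Introduction

Direct policy search tunes the parameters of a controller by local descent. For partially observed systems, its guarantees depend on the landscape of the cost over dynamic policies. Zheng, Pai and Tang [1] showed that non-degenerate stationary points are globally optimal in both LQG and $\mathcal H_\infty$ control. They traced both results to one mechanism, extended convex lifting (ECL) [2].

A main attraction of policy search is that the objective can be changed freely. One may prefer the peak-to-peak gain, or a noise model between the stochastic and adversarial extremes. Every closed-loop norm is convex in the Youla parameter. It is therefore natural to expect a benign landscape for every norm, at least when the controller has sufficiently many states.

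We show that this expectation is false, and identify the obstruction. For a landscape to be benign on all plants, additional controller states must eventually be *useless*.

### 1.1 Our contributions

We work with regular plants (Assumption 1) and admissible norms (Assumption 2).

1. **Useful controller states create spurious local minima.** Any strict improvement from order $q-1$ to order $q$ can be turned into a spurious local minimum at order $q$, by adding a number of plant states that does not depend on $q$ (Theorem 3.1). No symmetry, smoothness or state-space formula is required of the norm. This gives a necessary condition for benign landscapes, and for ECL (Corollary 3.2).

2. **Classification of the noise models that need only finite order.** For isotropic sets of disturbance spectra, some finite order suffices for every plant if and only if the cost is *entropic* (Theorem 4.1). Order $n$ then suffices. LQG and $\mathcal H_\infty$ control are the two extreme entropic cases. For all non-entropic isotropic models, spurious local minima persist under arbitrarily large overparameterization (Corollary 4.2).

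### 1.2 Related work

**Landscapes of output-feedback control.** Minimal stationary points of full-order LQG control are globally optimal [3]. Zheng and Tang [4] recently proved that all its local minima are global, and gave a reduced-order counterexample. Connectivity of sublevel sets is studied in [5], guarantees for $\mathcal H_\infty$ policy search in [6], and mixed design in [7]. These works treat particular costs. Converse results on convexification include [8], for information constraints, and [9], for LMI reformulations. Here the closed-loop norm is arbitrary and the controller is unstructured.

**Order of optimal controllers.** Plant-order solutions are classical for minimum-entropy control [14], relative-entropy minimax control [15], and anisotropy-based control [16]. Infinite-order optima are known for continuous-time peak-to-peak control [10], exact mixed $\mathcal H_2/\mathcal H_\infty$ control [11, 12], and discrete-time Wasserstein robust control [13]. The sufficiency part of Theorem 4.1 follows from [14] and the change of variables in [18]. Our contribution is the necessity part. It is similar in spirit to the characterization of entropic risk by time consistency [17].

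**Proof techniques.** Our compactness lemma adapts the normality argument of rational approximation [22]. Destabilization by fast parasitic dynamics is a classical phenomenon [23]. Divergence of the cost at minimal boundary policies, which we need for general norms, was proved for LQG and $\mathcal H_\infty$ control in [1].

### 1.3 Paper outline

Section 2 states the problem. Section 3 treats general norms, and Section 4 treats noise models. Section 5 concludes. The technical proofs are in Appendices A and B.

**Notations.** $\mathcal{RH}_\infty$ is the set of stable proper real-rational matrices, and $\deg$ is the McMillan degree. We write $|\cdot|$ for the largest singular value and $\mathbb C_+$ for the open right half-plane. The frequency axis carries the measure $d\nu=d\omega/2\pi$.

## 2 Motivations and Problem Statement

### 2.1 System dynamics and dynamic policies

Consider
$$\dot x=Ax+B_1d+B_2u,\qquad z=C_1x+D_{12}u,\qquad y=C_2x+D_{21}d,$$
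with $x\in\mathbb R^n$, $u\in\mathbb R^{n_u}$ and $y\in\mathbb R^{n_y}$. A *plant* always means such a system satisfying the usual regularity conditions, which define an open set of data.

**Assumption 1.** $(A,B_2)$ is stabilizable and $(C_2,A)$ is detectable. For every $\omega\in\mathbb R$, the matrices $D_{12}$ and $\begin{bmatrix}A-j\omega I&B_2\\C_1&D_{12}\end{bmatrix}$ have full column rank, and $D_{21}$ and $\begin{bmatrix}A-j\omega I&B_1\\C_2&D_{21}\end{bmatrix}$ have full row rank.

We call a plant *standard* if it has the form in [1, Section 2] and satisfies the controllability and observability assumptions there. In that form, $z=(Q^{1/2}x,R^{1/2}u)$, and the process and measurement noises are separate.

A policy $\mathsf K$ of order $q$ is a system $\dot\xi=A_{\mathsf K}\xi+B_{\mathsf K}y$, $u=C_{\mathsf K}\xi$. Order zero means $u=0$. A policy is *minimal* if it is controllable and observable. We write $\mathbf K$ for its transfer matrix and $\mathbf T$ for the closed-loop map from $d$ to $z$.

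### 2.2 Closed-loop norms

Let $\|\cdot\|$ be a norm on the strictly proper matrices in $\mathcal{RH}_\infty$ of the size of $\mathbf T$. We call it *admissible* if the following holds.

**Assumption 2.**

- **(N1)** There is $p\in(1,\infty)$ such that
$$c\,\sup_{a\in\mathbb R}\int_a^{a+1}|\mathbf T(j\omega)|\,d\omega\ \le\ \|\mathbf T\|\ \le\ C\big(\|\mathbf T\|_{\mathcal H_p}+\|\mathbf T\|_{\mathcal H_\infty}\big),$$
where $c,C>0$ may depend on $\deg\mathbf T$.
- **(N2)** $\|\mathbf T/(1+\tau s)\|\le\|\mathbf T\|$ for all $\tau>0$.
- **(N3)** If $\mathbf T_k$ has bounded degree and converges pointwise, outside a finite subset of $\mathbb C$, to a strictly proper $\mathbf T\in\mathcal{RH}_\infty$, then $\|\mathbf T\|\le\liminf\|\mathbf T_k\|$.

The $\mathcal H_p$ norms with $1<p\le\infty$ are admissible, and so are sums and maxima of finitely many admissible norms.

The peak-to-peak norm $\max_i\sum_j\|g_{ij}\|_{L^1}$ of the impulse response $g$ is also admissible. Here (N1) follows from $\|\mathbf T_{ij}\|_{\mathcal H_\infty}\le\|g_{ij}\|_{L^1}\le2\deg(\mathbf T_{ij})\|\mathbf T_{ij}\|_{\mathcal H_\infty}$ [20]. Property (N2) is Young's inequality, and (N3) is weak\* lower semicontinuity of total variation.

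### 2.3 Problem statements

Put $J_q(\mathsf K)=\|\mathbf T\|$ if $\mathsf K$ is internally stabilizing, and $J_q(\mathsf K)=\infty$ otherwise. The values $J_q^\star=\inf J_q$ are nonincreasing in $q$, with limit $J^\star$. We say that **order $q$ suffices** if $J_q^\star=J^\star$. The infimum need not be attained.

**Definition 2.1.** A *trap* of $J_q$ is a path component of a set $\{J_q<\ell\}$, $\ell\in\mathbb R$, on which the infimum of $J_q$ exceeds $J_q^\star$.

No continuous descent that starts in a trap can approach the optimal cost. We ask what the absence of traps implies about the norm, and for which noise models a finite order suffices.

## 3 Useful Controller States Create Spurious Local Minima

### 3.1 Main technical results

**Theorem 3.1.** *Fix an admissible norm, and suppose that a plant of order $n$ satisfies $J_q^\star<J_{q-1}^\star$. For every $n'\ge n+7n_un_y$, there is a nonempty open set of plants of order $n'$, with the same signal dimensions, for each of which:*

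1. *$J_q$ has a trap, and its minimum over the trap is attained at a minimal policy. This policy is a spurious local minimizer.*
2. *$J_q$ has no ECL in the sense of [2, Definition 3.1].*

The proof is in Appendix A. Below the level $J_{q-1}^\star$, a policy has no state to spare. Such policies form a compact set modulo similarity once $C_{\mathsf K}B_{\mathsf K}$ is bounded. We attach fast dynamics to the plant that destabilize the loop for selected values of $C_{\mathsf K}B_{\mathsf K}$ and have a vanishing effect at other selected values. These walls of instability cut the sublevel set into pieces, one of which is a trap.

**Corollary 3.2.** *Fix an admissible norm and the signal dimensions.*

1. *Suppose that the full-order cost of every plant has at least one of these properties: no trap, no spurious local minimizer that is minimal, or an ECL. Then order $n+7n_un_y-1$ suffices for every plant of order $n$.*
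2. *Suppose that no finite order suffices for one plant of order $n$. Then the conclusions of Theorem 3.1 hold for infinitely many $q$, with the fixed plant order $n'=n+7n_un_y$.*

*Proof.* For the first claim, a strict decrease $J_q^\star<J_{q-1}^\star$ at some $q\ge n+7n_un_y$ would contradict Theorem 3.1 with $n'=q$. For the second, $J_q^\star$ decreases strictly infinitely often. ∎

### 3.2 Two examples

**Example 3.1 ($\mathcal H_p$ control at every order).** Let $1<p<\infty$ with $p\ne2$, and take the first-order plant
$$y=d,\qquad z=\tfrac{2}{s+1}d+\tfrac{s-1}{s+1}u.$$
Its closed loops are the strictly proper stable functions with $\mathbf T(1)=1$. Among all $\mathcal H_p$ functions with this value, the unique minimizer is the irrational function $(2/(s+1))^{2/p}$. This classical fact follows by removing the Blaschke factor and applying the $\mathcal H_2$ kernel bound to $\mathbf T^{p/2}$.

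By Lemma A.1(a), $J_{q-1}^\star$ is attained at some $\mathbf K$: the limiting closed loop lies in $L^p$, so it is strictly proper. Suppose that $J_q^\star=J_{q-1}^\star$. Then the derivative of the cost at $\mathbf K$ vanishes in each direction $1/(s+\lambda)$, $\lambda>0$. These directions span a dense subspace of real $\mathcal H_p$. By convexity, the rational closed loop of $\mathbf K$ would be the minimizer above, a contradiction.

Thus **for every $q\ge1$, an open set of eight-state plants has a spurious local minimum at order $q$.** ∎

**Example 3.2 (Peak-to-peak control).** Following the duality argument of [10], take the second-order plant
$$y=d,\qquad z=\frac{12\,d+(s-1)(s-2)\,u}{(s+1)(s+2)}.$$
The constraints are $\mathbf T(1)=2$ and $\mathbf T(2)=1$. The functions $4(1+s\log2/k)^{-k}$ have norm $4$ and meet these constraints up to a vanishing correction. Hence $J^\star\le4$.

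If a finite order sufficed, Lemma A.1(a) and Fatou's lemma would give a feasible $\mathbf T\in\mathcal{RH}_\infty$ whose strictly proper part has impulse response $g$ with $\|g\|_{L^1}\le4$. But
$$4=4\big(\mathbf T(1)-\mathbf T(2)\big)=\int_0^\infty4(e^{-t}-e^{-2t})\,g(t)\,dt,$$
and the weight lies in $[0,1)$ except at $t=\log2$. This is impossible. Thus nine-state plants have spurious local minima at arbitrarily high controller orders. ∎

## 4 Between Stochastic and Adversarial Noises

### 4.1 Isotropic noise models

For a positive semidefinite matrix function $f$ of frequency, let $f^\downarrow$ be the nonincreasing rearrangement on $(0,\infty)$ of all its eigenvalues. That is, $\{f^\downarrow>\ell\}$ has length $\int\#\{i:\lambda_i(f(\omega))>\ell\}\,d\nu$.

An *isotropic noise model* is a family $\mathcal U$ of nonincreasing functions $\psi:(0,\infty)\to[0,\infty)$ such that $\kappa:=\sup_{\psi\in\mathcal U}\int_0^1\psi$ is positive and finite. Its cost, for all signal dimensions, is
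$$\|\mathbf T\|^2=F(\mathbf T^*\mathbf T),\qquad F(f)=\sup_{\psi\in\mathcal U}\int_0^\infty f^\downarrow\psi .$$
This is the worst-case output variance when an adversary selects a power profile $\psi$ and distributes it freely over frequencies and channels. It is an admissible norm (Appendix B.1). The single profile $\psi\equiv1$ gives LQG control, and the family $\{\int\psi\le1\}$ gives $\mathcal H_\infty$ control.

For $b>\|f\|_\infty$, the entropy of [14] at level $\sqrt b$ is
$$I_b(f)=-b\int\log\det(I-f/b)\,d\nu .$$
It is nonincreasing in $b$.

**Definition 4.1.** The model is *entropic* if there is a nonnegative, nondecreasing, sublinear function $N$ on $[0,\infty)^2$ such that
$$F(f)=\inf_{b>\|f\|_\infty}N\big(b,I_b(f)\big)\qquad\text{for all }f\in L^1\cap L^\infty. \tag{1}$$

The choices $N(b,c)=c$ and $N(b,c)=b$ give LQG and $\mathcal H_\infty$ control. By Lagrange duality, $N(b,c)=rb+c$ gives the relative-entropy ball $\{\psi\ge1:\int(\psi-1-\log\psi)\le r\}$.

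### 4.2 Main technical results

**Theorem 4.1.** *For an isotropic noise model, the following are equivalent.*

- *(a) The model is entropic.*
- *(b) Order $n$ suffices for every plant of order $n$.*
- *(c) For every plant, some finite order suffices.*

*If these fail, then (c) fails for a stable plant with scalar $d$, $u$ and $y$. If they hold, then (1) holds with*
$$N_F(b,c)=\inf\{F(f):0\le f\in L^1\cap L^\infty\text{ scalar},\ \|f\|_\infty\ge b,\ \|f\|_1\ge c\}. \tag{2}$$

Condition (c) places no bound on the order, and $F$ need not be differentiable. To prove (c)⇒(a), we use a prediction problem whose spectrum has many ripples. If its solution is rational, an algebraic degree count forces the worst-case spectrum to be, in essence, an entropy gradient. We integrate this information along a path of spectra to obtain (1). The details are in Appendix B.

**Corollary 4.2.** *Fix an isotropic noise model.*

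1. *If it is entropic, no plant of order $n$ has a trap at any order $q\ge n$.*
2. *Otherwise, there are an integer $n_*$ and infinitely many $q$ with the following property. For every $n'\ge n_*$, some standard plant of order $n'$ with scalar $u,y$ has a trap at order $q$ containing a minimal spurious local minimizer.*

Taking $n'=q$ gives failure at full order. Taking $n'=n_*$ gives failure under arbitrarily large overparameterization.

**Example 4.1 (Two non-entropic models).** Fix $r>0$, and let $f$ be the indicator of a set of measure $t>0$.

For the Wasserstein-type ball $\{\psi\ge1:\int(\sqrt\psi-1)^2\le r\}$, we have $F(f)=(\sqrt t+\sqrt r)^2$. Letting $t\to0$ and $t\to\infty$ gives $N_F(1,0)\le r$ and $N_F(0,1)\le1$. Hence
$$\inf_{b>1}N_F(b,I_b(f))\le\inf_{b>1}\big[rb-tb\log(1-1/b)\big]<\min_{b>1}\Big[rb+\frac{t}{1-1/b}\Big]=F(f).$$

For the exact mixed cost $\|\mathbf T\|_{\mathcal H_2}^2+r\|\mathbf T\|_{\mathcal H_\infty}^2$, we have $N_F(b,c)=rb+c$. The right side of (1) then exceeds $F(f)=t+r$.

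Corollary 4.2(2) therefore applies to both models, however small $r$ is. ∎

## 5 Conclusions

For admissible norms, a full-order landscape that is benign on all plants forces the optimal controller order to stay within $7n_un_y$ of the plant order. Among isotropic noise models, finite order suffices for all plants exactly in the entropic case. This explains why the LQG and $\mathcal H_\infty$ results of [1] do not extend to nearby criteria, even with additional controller states.

Our counterexamples are stiff and depend on $q$, and we do not bound the depth of their traps. Corollary 4.2(1) excludes traps, but does not exclude local minima that can be left along a level path. Whether bounded optimal order implies the absence of traps for non-isotropic norms remains open.

# Appendix

## A Proof of Theorem 3.1

Write $J^P(\mathbf K)$ for the cost of a minimal realization of $\mathbf K$ on the plant $P$. Let $M(\mathbf K)=C_{\mathsf K}B_{\mathsf K}$ be the first Markov parameter.

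Let $\mathcal M_q$ be the set of strictly proper controllers of degree exactly $q$, with the topology of convergence of all Markov parameters. A sequence converges in $\mathcal M_q$ if and only if suitable minimal realizations converge to a minimal realization. Indeed, realizations can be computed continuously from a nonsingular $q\times q$ submatrix of the Hankel matrix.

### A.1 Auxiliary technical lemmas

**Lemma A.1.**

*(a) Let $P_k\to P$ be plants of one order. Let $\mathbf K_k$ be strictly proper controllers of bounded degree with $\limsup J^{P_k}(\mathbf K_k)\le\ell<\infty$. Then a subsequence converges, locally uniformly outside a finite set, to a proper $\mathbf K$ that stabilizes $P$. Its closed loop satisfies*
$$\|\mathbf T/(1+\tau s)\|\le\ell\qquad\text{for all }\tau>0. \tag{3}$$
*If $\mathbf K$ is strictly proper, then $J^P(\mathbf K)\le\ell$.*

*(b) If a proper stabilizing $\mathbf K$ satisfies (3), and $r=\operatorname{rank}\mathbf K(\infty)$, then $J^\star_{\deg\mathbf K+r}\le\ell$.*

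*Proof.* (a) We use the observer-based Youla parameterization [19, Chapter 12]. Stabilizing controllers are linear fractional images of parameters $\mathbf Q\in\mathcal{RH}_\infty$, and $\mathbf T=\mathbf G_1+\mathbf G_2\mathbf Q\mathbf G_3$ with stable $\mathbf G_i$. By Assumption 1, $\mathbf G_2$ is injective and $\mathbf G_3$ is surjective on $j\mathbb R\cup\{\infty\}$. Use the same observer and feedback gains for $P$ and for all $P_k$ with $k$ large, so that these data converge.

The parameters $\mathbf Q_k$ have bounded degree, and (N1) bounds $\sup_a\int_a^{a+1}|\mathbf Q_k|\,d\omega$. Write each entry as a ratio of polynomials with Hurwitz denominator. Normalize the joint coefficient vector and pass to a limit.

By Fatou's lemma, the limiting denominator is nonzero, and the limiting ratio has no pole on $j\mathbb R\cup\{\infty\}$. By Hurwitz's theorem, it has no pole in $\mathbb C_+$. Thus $\mathbf Q_k\to\mathbf Q\in\mathcal{RH}_\infty$ outside a finite set, and the controllers and closed loops converge accordingly. The bounds follow from (N2) and (N3).

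(b) Put $D=\mathbf K(\infty)$ and $\Delta=-\frac{\tau s}{1+\tau s}D$. Then $\mathbf K+\Delta$ is strictly proper, of degree at most $\deg\mathbf K+r$. Its closed loop is
$$\mathbf T_\tau=\mathbf T+\mathbf U\Delta(I-\mathbf H\Delta)^{-1}\mathbf V.$$
Here $\mathbf U,\mathbf V,\mathbf H$ are stable closed-loop maps of $\mathbf K$, with values $D_{12},D_{21},0$ at infinity. Since $\|\mathbf H\Delta\|_{\mathcal H_\infty}\to0$, the loop is stable for small $\tau$. Moreover,
$$\mathbf T_\tau-\frac{\mathbf T}{1+\tau s}=\frac{\tau s}{1+\tau s}\Big[\mathbf T-\mathbf UD(I-\mathbf H\Delta)^{-1}\mathbf V\Big].$$
The bracket is $O(1/(1+|\omega|))$, uniformly in small $\tau$. The difference is therefore $O(\min(\tau,1/|\omega|))$, and its norm tends to zero by (N1). ∎

**Lemma A.2.** *For fixed plant order, $(P,\mathbf K)\mapsto J^P(\mathbf K)\in[0,\infty]$ is continuous for $\mathbf K\in\mathcal M_q$.*

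*Proof.* At a stabilizing pair, use (N1). By Lemma A.1(a), a nonstabilizing pair cannot be approached with bounded cost. ∎

**Lemma A.3.** *If $\ell<J_{q-1}^\star$ and $\rho<\infty$, then $\{\mathbf K\in\mathcal M_q:J^P(\mathbf K)\le\ell,\ |M(\mathbf K)|\le\rho\}$ is compact.*

*Proof.* Take a sequence $\mathbf K_k$ in this set and a limit $\mathbf K$ from Lemma A.1(a). Put $D=\mathbf K(\infty)$ and $r=\operatorname{rank}D$. By Lemma A.1(b), $\deg\mathbf K+r\ge q$.

Along a subsequence, $r'$ poles tend to infinity and the other $q-r'$ converge. Split $\mathbf K_k=\mathbf K_k^{\rm s}+\mathbf K_k^{\rm f}$ accordingly into strictly proper slow and fast parts. Apply Cauchy's formula on a large fixed circle. It shows that $\mathbf K_k^{\rm f}(0)\to D$, and that the Markov parameters of $\mathbf K_k^{\rm s}$ tend to those of $\mathbf K-D$. Lower semicontinuity of rank gives $r\le r'$ and $\deg\mathbf K\le q-r'$. Both must be equalities.

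Suppose that $r>0$, and write $\mathbf K_k^{\rm f}=C_k(sI-A_k)^{-1}B_k$ with $r$ states. For large $k$, $C_k$ has rank $r$, so we may take its columns orthonormal. Put $Z_k=-A_k^{-1}B_k$. Since $C_kZ_k\to D$, the $r$-th singular value of $Z_k$ is bounded below. Hence
$$|M(\mathbf K_k^{\rm f})|=|A_kZ_k|\to\infty.$$
This is impossible, because $M(\mathbf K_k)$ and $M(\mathbf K_k^{\rm s})$ are bounded. So $r=0$, $\mathbf K_k\to\mathbf K$ in $\mathcal M_q$, and $J^P(\mathbf K)\le\ell$. ∎

### A.2 Walls of instability

Let $\pi$ be a scalar strictly proper function with a monic Hurwitz cubic denominator. For $\lambda>0$, put
$$\Delta(s)=\frac{s}{1+s/\lambda^2}\;\pi\Big(\frac s\lambda+\frac\lambda s\Big).$$
The map $\zeta\mapsto\zeta+1/\zeta$ preserves the sign of the real part and maps $\mathbb C_+$ onto itself. Hence $\Delta$ is stable. It is strictly proper and has a stable seven-state realization that depends continuously on $\pi$.

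Fix an entry $e=(i,j)$. Let $P[e,\pi,\lambda]$ be obtained from $P$ by adding $\Delta u_i$ to $y_j$. The new states are stable, are not driven by $d$, and do not enter $z$. Therefore Assumption 1 persists.

**Lemma A.4.** *Let $\lambda_k\to\infty$, let $\pi_k\to\pi$ coefficientwise within the class above, and let $\mathbf K_k\to\mathbf K$ in $\mathcal M_q$. Let $c_k$ be the cost of $\mathbf K_k$ on $P[e,\pi_k,\lambda_k]$, and put $m=M_e(\mathbf K)$.*

- *(a) $\liminf c_k\ge J^P(\mathbf K)$.*
- *(b) If $1-m\pi$ has a zero in $\mathbb C_+$, then $c_k\to\infty$.*
- *(c) If $1-m\pi$ has no zero in $\overline{\mathbb C}_+$, then $c_k\to J^P(\mathbf K)$.*

*Proof.* Absorb the new states into the controller. Then $c_k$ is the cost on $P$ of a policy of order $q+7$ with transfer matrix $\mathbf K_k(I-\Delta_ke_je_i^{\mathsf T}\mathbf K_k)^{-1}$. This tends pointwise to $\mathbf K$, because $\Delta_k(s)\to0$ for each fixed $s$. Lemma A.1(a) gives (a).

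By (a), we may now assume that $\mathbf K$ stabilizes $P$, and hence that $\mathbf K_k$ does. In that loop, inject a signal $v$ at $y_j$, and write
$$z=\mathbf T_kd+\mathbf U_kv,\qquad u_i=\mathbf V_kd+\mathbf R_kv.$$
On $\overline{\mathbb C}_+$, the functions $\mathbf U_k$, $\mathbf V_k$ and $s\mathbf R_k-m_k$ are uniformly $O(1/(1+|s|))$, where $m_k=M_e(\mathbf K_k)$. Closing $v=\Delta_ku_i$ gives an internally stable loop if and only if $1-\Delta_k\mathbf R_k$ has no zero in $\overline{\mathbb C}_+$.

Put $\tilde\pi_k(s)=\pi_k(s/\lambda_k+\lambda_k/s)$. On $\overline{\mathbb C}_+$, we have $|\tilde\pi_k|\le C\min(|s|/\lambda_k,\lambda_k/|s|)$. Therefore, uniformly there,
$$\Delta_k\mathbf R_k-m_k\tilde\pi_k=\tilde\pi_k\,\frac{(s\mathbf R_k-m_k)-m_ks/\lambda_k^2}{1+s/\lambda_k^2}=O(1/\lambda_k).$$
In the variable $\zeta=s/\lambda_k$, the function $1-\Delta_k\mathbf R_k$ thus converges uniformly to $1-m\pi(\zeta+1/\zeta)$. Hurwitz's theorem gives (b).

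In case (c), the limit is bounded away from zero, so the loop is stable for large $k$. The closed loop changes by
$$\mathbf U_k\Delta_k(1-\Delta_k\mathbf R_k)^{-1}\mathbf V_k=O\big(\min(1/\lambda_k,\lambda_k/\omega^2)\big).$$
This tends to zero in $\mathcal H_\infty$ and in every $\mathcal H_p$ with $p>1$. Now apply (N1). ∎

### A.3 Construction of the trap

**Step 1: a compact box.** Choose a policy of order $q$ with cost below $J_{q-1}^\star$. It must be minimal. After a small perturbation, all entries of its first Markov parameter are nonzero. Call its transfer matrix $\mathbf K_0$. For small $\epsilon\in(0,1)$, put $\mathbf K_1=(1-\epsilon)\mathbf K_0$, and choose levels with
$$J^P(\mathbf K_0),\ J^P(\mathbf K_1)<\ell_1<\ell_2<\ell_3<\ell<J_{q-1}^\star.$$
For each entry $e$, define
$$w_e(\mathbf K)=\bar w-\frac{3M_e(\mathbf K)}{\epsilon M_e(\mathbf K_0)},\qquad\bar w=\frac3\epsilon-\frac12>2.$$
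Then $w_e(\mathbf K_0)=-1/2$ and $w_e(\mathbf K_1)=5/2$. The set
$$\Omega=\{\mathbf K\in\mathcal M_q:\ J^P(\mathbf K)<\ell,\ -2<w_e(\mathbf K)<0\text{ for all }e\}$$
is open and contains $\mathbf K_0$. By Lemma A.3, its closure is compact. Its boundary is covered by the compact sets
$$\Sigma_0=\overline\Omega\cap\{J^P=\ell\},\qquad\Sigma_e=\overline\Omega\cap\{w_e\in\{-2,0\}\}.$$

**Step 2: the walls.** For $a\in[1/9,2]$, put
$$\Pi_{a,w}(\zeta)=\zeta^3+(1+w)(\zeta^2+\zeta)+1+2w+a.$$
Its second Hurwitz determinant is $w^2-a$. The Routh–Hurwitz criterion gives the following.

- $\Pi_{a,w}$ is Hurwitz if $w\ge2$, or if $(a,w)=(1/9,-1/2)$.
- It has a root in $\mathbb C_+$ if $w<-1$ or $w^2<a$. This covers $w\in\{-2,0\}$ for every $a$, and all $w\in[-2,0]$ for $a=2$.

Define
$$\pi_{e,a}=\frac{3}{\epsilon M_e(\mathbf K_0)}\cdot\frac{\zeta^2+\zeta+2}{\Pi_{a,\bar w}},\qquad\text{so that}\qquad1-M_e(\mathbf K)\,\pi_{e,a}=\frac{\Pi_{a,w_e(\mathbf K)}}{\Pi_{a,\bar w}}.$$

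Attach one wall for each entry $e$ in turn, with $a=1/9$. At each stage, apply Lemma A.4 to the current plant. By compactness, $\lambda$ can be chosen so large that:

- the costs of $\mathbf K_0$ and $\mathbf K_1$ remain below $\ell_1$;
- the cost exceeds $\ell_3$ on $\Sigma_0$ and on every $\Sigma_e$ treated so far.

**Step 3: raising the minimum inside the box.** In the last wall, let $a$ range over $[1/9,2]$. Lemma A.4 allows $\pi_k$ to vary, so a single large $\lambda$ ensures all of the following.

- For every $a$, the cost is below $\ell_1$ at $\mathbf K_1$ and above $\ell_3$ on $\partial\Omega$.
- The minimum over $\overline\Omega$ is below $\ell_1$ for $a=1/9$, and above $\ell_3$ for $a=2$.

By Lemma A.2, this minimum is continuous in $a$, with values in $[0,\infty]$. Choose $a$ so that it equals $\ell_2$. Add decoupled stable states to reach order $n'$. By Lemma A.2 again, every nearby plant $P'$ satisfies
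$$J^{P'}(\mathbf K_1)<\ell_1<\min_{\overline\Omega}J^{P'}<\ell_3<\inf_{\partial\Omega}J^{P'}. \tag{4}$$

**Step 4: conclusion.** Let $\hat\Omega$ be the set of order-$q$ realizations of elements of $\Omega$. It is open. Since $\overline\Omega$ is compact and Markov parameters are continuous, each boundary point of $\hat\Omega$ is a minimal realization of an element of $\partial\Omega$.

By (4), the minimum over $\overline\Omega$ is attained by some $\mathsf K^*\in\hat\Omega$. The path component of $\{J_q<\ell_3\}$ through $\mathsf K^*$ stays in $\hat\Omega$, whereas $\mathbf K_1$ has lower cost than $\mathsf K^*$. This proves the first claim.

An ECL provides a lifted set whose projection to $(\mathsf K,\gamma)$ contains the strict epigraph and lies in the closure of the epigraph. The lifted set is diffeomorphic to the product of a convex set and an auxiliary set, and $\gamma$ is a coordinate of the convex factor.

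Suppose that one exists, and lift $(\mathsf K^*,\gamma)$ with $J_q(\mathsf K^*)<\gamma<\ell_3$. Keeping the auxiliary coordinate fixed, follow a segment to a point with $\gamma<\ell_1$. By Lemma A.2, $J_q\le\gamma$ at every minimal policy on the projected path. The path therefore cannot meet $\partial\hat\Omega$. It ends in $\hat\Omega$ with cost below $\ell_1$, contradicting (4). ∎

## B Proofs of Theorem 4.1 and Corollary 4.2

### B.1 Auxiliary technical lemmas

For scalar $f\ge0$, put
$$A_f(t)=\int_0^tf^\downarrow=\inf_{\ell\ge0}\Big(t\ell+\int(f-\ell)_+\,d\nu\Big).$$
Since every $\psi$ is nonincreasing, Hardy's lemma gives
$$A_f\le A_g\ \Longrightarrow\ F(f)\le F(g). \tag{5}$$
In particular, $F$ is monotone and sublinear. By Fatou's lemma, it is lower semicontinuous under almost everywhere convergence. Chebyshev's integral inequality, and splitting the integral at $1$, give
$$\kappa A_f(1)\le F(f)\le\kappa(\|f\|_1+\|f\|_\infty).$$

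The same bounds and semicontinuity hold for matrix spectra, and yield (N1)–(N3). The rearranged singular values of a sum are weakly majorized by the sum of the rearranged singular values [21, Theorem 4.4]. Squaring preserves this majorization, so (5) and Minkowski's inequality give the triangle inequality. Thus the norm is admissible.

**Lemma B.1.** *Let $0\ne f\in L^1\cap L^\infty$. Suppose that the upper limits of $\|f_k\|_\infty$, of $\|f_k\|_1$, and of each $A_{f_k}(t)$ are at most the corresponding values for $f$. Then $\limsup F(f_k)\le F(f)$. In particular, $F(f_k)\to F(f)$ if $f_k\to f$ in $L^1$ and $\|f_k\|_\infty\to\|f\|_\infty$.*

*Proof.* Fix $\eta>0$. We have $A_f(t)/t\to\|f\|_\infty$ as $t\to0$, and $A_f(t)\to\|f\|_1$ as $t\to\infty$. So for large $k$, $A_{f_k}\le(1+\eta)A_f$ outside a fixed compact subinterval of $(0,\infty)$. Inside it, the same bound follows from monotonicity and a finite grid. Apply (5). The last claim also uses lower semicontinuity. ∎

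Let $\chi\ge0$ be integrable with $\|\chi\|_\infty=1$. Define a narrow spike and a flat spectrum of unit mass by
$$\chi_\delta(\omega)=\chi(\omega/\delta),\qquad\varphi_\delta(\omega)=\frac{2\delta}{1+\delta^2\omega^2}.$$
The function $b\chi_\delta+c\varphi_\delta$ is a competitor in (2). As $\delta\to0$, its function $A$ tends to zero pointwise, so Lemma B.1 compares it with any other competitor. Hence
$$\lim_{\delta\to0}F(b\chi_\delta+c\varphi_\delta)=N_F(b,c). \tag{6}$$
Thus $N_F$ is nondecreasing and sublinear. The convergence is locally uniform, since these functions of $(b,c)$ are uniformly Lipschitz.

**Lemma B.2.** *Let $g,r\in\mathbb C(x)$, with $g$ nonconstant, and let $L\ge2$. Suppose that infinitely many points have at least $L$ preimages under $x\mapsto(g(x),r(x))$. If $\deg(xg+r)<2(L-1)$, then $r$ is an affine function of $g$.*

*Proof.* By Lüroth's theorem, $\mathbb C(g,r)=\mathbb C(\rho)$ for some rational $\rho$. Since $\rho$ is rational in $(g,r)$, it is constant on all but finitely many of the given fibers. Hence $e:=\deg\rho\ge L$.

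Use homogeneous coordinates $x=(x_0:x_1)$, and represent $\rho$ by two coprime forms of degree $e$. Write $g=a(\rho)/d(\rho)$ and $r=b(\rho)/d(\rho)$, where $a,b,d$ are binary forms of one degree $k$ without a common zero. Then
$$xg+r=\frac{x_0a(\rho)+x_1b(\rho)}{x_1d(\rho)}.$$

Let $\beta$ be a zero of $d$ of multiplicity $i$. Since $(a(\beta),b(\beta))\ne0$, the numerator vanishes at no more than one point of $\rho^{-1}(\beta)$. If $\rho$ is unramified at that point, then $d(\rho)$ vanishes there to order $i$. If $\rho$ is ramified, then up to a nonvanishing factor the numerator agrees to first order with $x_0a(\beta)+x_1b(\beta)$, so its zero is simple.

In both cases, at most $i$ zeros of $d(\rho)$ cancel on this fiber. Summing over $\beta$ gives $\deg(xg+r)\ge k(e-1)$. Hence $k=1$. The linear forms $a,d$ are independent, so $b$ lies in their span. ∎

### B.2 Proof of (c)⇒(a)

**Step 1: test plants.** Let $f\ge0$ be bounded, even and rational, with $f(\infty)=0$. Write $f=|G|^2$ with $G$ stable and strictly proper. For $\delta>0$, put $E_0=2\delta/(s+1)$ and consider the stable plant
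$$y=d,\qquad z=\Big(Gd,\ E_0d+\tfrac{s-1}{s+1}u\Big). \tag{7}$$
Proper stabilizing controllers produce exactly the spectra $f+|E|^2$ with $E\in\mathcal{RH}_\infty$ and $E(1)=\delta$. Define
$$V_\delta(f)=\inf\{F(f+|E|^2):E\in\mathcal{RH}_\infty,\ E(1)=\delta\}.$$
By Lemma A.1(b), $V_\delta(f)=(J^\star)^2$. Assume (c) for the plants (7). Then Lemma A.1(a) and lower semicontinuity show that **this infimum is always attained**. We use nothing else about (c). Note also that
$$0\le V_\delta(f)-F(f)\le F(|E_0|^2)=O(\delta^2). \tag{8}$$

**Step 2: a path of spectra.** Fix a nonzero, bounded, even rational function $h\ge0$ with $h(0)=h(\infty)=0$. Let $k$ be its degree in $x=\omega^2$, and put $H=\max h$.

Choose $H<H'<b_0$ and $b_1\ge2b_0$. Choose $\eta>0$ with $b_0/(1+\eta)>H'$. Let $\chi=1/(1+\eta\,\mathrm C_L^2)$, where $\mathrm C_L$ is the Chebyshev polynomial of degree $L=k+4$. On $[0,1]$, $\chi$ traverses the interval $[1/(1+\eta),1]$ exactly $L$ times.

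For $t\in[0,1]$ and $b\in[b_0,b_1]$, put
$$f_{t,b}=th+b\chi_\delta+\big(I_b(h)-I_b(th)\big)\varphi_\delta,\qquad\Psi_\delta(t)=\min_{b\in[b_0,b_1]}\big[V_\delta(f_{t,b})-b/b_1^2\big].$$
Since $|V_\delta(f)-V_\delta(f')|\le F(|f-f'|)$, the function $\Psi_\delta$ is Lipschitz. Direct differentiation gives
$$\partial_tf_{t,b}=h-\varphi_\delta\int\frac{h\,d\nu}{1-th/b},\qquad\partial_bf_{t,b}\le\chi_\delta.$$
We will prove that, for a constant $C$ depending only on $F$ and $h$,
$$\limsup_{\delta\to0}\ \operatorname*{ess\,sup}_{t}\ |\Psi_\delta'(t)|\le C/b_1. \tag{9}$$

**Step 3: a worst-case spectrum.** Let $\Psi_\delta$ be differentiable at $t\in(0,1)$. Choose minimizers $b$ and $E$, and put $g=f_{t,b}+|E|^2$. Since $t<1$, the function $g$ dominates a positive multiple of $1/(1+\omega^2)$.

For continuous $v$ on the circle $\mathbb R\cup\{\infty\}$, let $\mathsf p(v)$ be the right derivative of $F(g(1+\epsilon v))$ at $\epsilon=0$. The map $v\mapsto F(g(1+v))$ is convex, monotone and Lipschitz near zero. Hence $\mathsf p$ is sublinear and monotone.

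Consider the convex cone of variations $\xi=(\dot t,\dot b,\Delta)$ with the following properties:

- $\dot t\in\mathbb R$;
- $\dot b\ge0$, with $\dot b=0$ if $b=b_1$;
- $\Delta\in\mathcal{RH}_\infty$, $\Delta(1)=0$, and $|\Delta|^2=O(g)$.

Put
$$v_\xi=\frac{\dot t\,\partial_tf_{t,b}+\dot b\,\partial_bf_{t,b}+2\operatorname{Re}\bar E\Delta}{g},\qquad l(\xi)=\dot t\,\Psi_\delta'(t)+\dot b/b_1^2.$$
By the definition of $\Psi_\delta$, we have $\mathsf p(v_\xi)\ge l(\xi)$. The functional $v\mapsto\inf_\xi[\mathsf p(v+v_\xi)-l(\xi)]$ is therefore finite and sublinear. By Hahn–Banach, it dominates a linear functional $\mu$. Thus $\mu\le\mathsf p$ and $\mu(v_\xi)\ge l(\xi)$. By monotonicity, $\mu$ is a positive measure. Averaging with its reflection makes it even.

Take $\Delta=\pm E\big(\frac{s-1}{s+1}\big)^i$ for $i\ge1$. This shows that all nonconstant Fourier coefficients of $(|E|^2/g)\mu$ vanish on the circle. Hence, for some $\varepsilon\ge0$,
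$$\frac{|E|^2}{g}\,d\mu=\frac{\varepsilon\,d\nu}{1+\omega^2}. \tag{10}$$

The measure $\mu$ has no atom at infinity. If $E(\infty)\ne0$, this follows from (10). Otherwise, $g$ is integrable and vanishes at infinity, so $\mu\{\infty\}\le F(g1_{|\omega|>R})\to0$.

Put $dS=d\mu/g$. The variations in $t$ and $b$ give
$$\Psi_\delta'(t)=\int\partial_tf_{t,b}\,dS,\qquad\int\chi_\delta\,dS\ge b_1^{-2}\quad\text{if }b<b_1. \tag{11}$$
Convexity gives $\int\phi\,dS\le F(g+\phi)-F(g)$ for continuous, compactly supported $\phi\ge-g$. It follows that $\int\phi\,dS\le F(\phi)$ for all continuous $\phi\ge0$. In particular,
$$S([-1,1])\le C_1:=F(1_{[-2,2]}).$$
The variations $\Delta=\pm(E_0-E)$ and the Cauchy–Schwarz inequality give
$$\varepsilon/2=\int|E|^2\,dS\le\int|E_0|^2\,dS=O(\delta^2).$$

Next, suppose that $g(\omega_1)<g(\omega_2)$. Move a sufficiently small bump $\phi\ge0$ of $g$ from $\omega_2$ to $\omega_1$. This increases none of the integrals $\int(g-\ell)_+\,d\nu$, so by (5) it does not increase $F$. Consequently,
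$$\int\phi(\cdot-\omega_1)\,dS\le\int\phi(\cdot-\omega_2)\,dS. \tag{12}$$

There are two possibilities.

- If $\varepsilon=0$, then $S$ is carried by the finitely many imaginary-axis zeros of $E$. By (12), every atom maximizes $g$, so $f_{t,b}=g\ge b_0$ there. In this case, put $\sigma=0$.
- If $\varepsilon>0$, local finiteness of $S$ excludes such zeros. Then $dS=\sigma\,d\nu$ with $\sigma=\varepsilon/((1+\omega^2)|E|^2)$. By (12), $g(\omega_1)<g(\omega_2)$ implies $\sigma(\omega_1)\le\sigma(\omega_2)$.

**Step 4: proof of (9).** Choose $W\ge1$ so that $b_1\chi\le(H'-H)/2$ outside $[-W,W]$. Put $Z=[-W\delta,W\delta]$. For small $\delta$,
$$f_{t,b}\le H'\ \text{ outside }Z,\qquad f_{t,b}\ge b_0/(1+\eta)>H'\ \text{ on }[-\delta,\delta].$$
All atoms of $S$ therefore lie in $Z$. Since $h$ and $\varphi_\delta$ tend to zero uniformly on $Z$, this set contributes $o(1)$ to $\Psi'_\delta(t)$ in (11).

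Take any sequence $\delta\to0$, with any points of differentiability $t$. After passing to a subsequence, either $\sup_{Z^c}\sigma\to0$, or there are $\sigma_0>0$ and points $\omega_\delta\notin Z$ with $\sigma(\omega_\delta)\ge\sigma_0$. In the first case, (11) gives $\Psi_\delta'(t)\to0$.

Consider the second case. Here $\varepsilon>0$ and $|E(j\omega_\delta)|^2\le\varepsilon/\sigma_0\to0$, so $g(\omega_\delta)\le H'+o(1)$. By the monotonicity from Step 3, $\sigma\ge\sigma_0$ on $[-\delta,\delta]$. Hence $E\to0$ and $g-b\chi_\delta\to0$, uniformly on that interval.

It follows that, for small $\delta$, $g$ takes every value in some interval at least $L$ times on $(0,\delta)$. At points with the same regular value of $g$, the values of $\sigma$ agree, by monotonicity and continuity.

In the variable $x=\omega^2$, put $r=g-\varepsilon/\sigma=g-(1+x)|E|^2$. Then
$$xg+r=(1+x)f_{t,b},$$
which has degree at most $k+L+1<2(L-1)$. By Lemma B.2, $1/\sigma$ is affine in $g$. Positivity, monotonicity and $\max_{[0,\delta]}g\ge b$ give
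$$\sigma=\frac{\alpha}{1-\theta g},\qquad\alpha>0,\quad0\le\theta<1/b.$$

Since $\sigma\ge\alpha$, we have $\alpha\le\pi C_1$. Evaluating at $\omega_\delta$ gives $\alpha\ge\sigma_0(1-H'/b_0-o(1))$. Thus $|E|^2\le\varepsilon/\alpha\to0$ on the whole axis. Consequently $g=th+b\chi_\delta+o(1)$ uniformly, $\sup g=b+o(1)$, and $\sigma$ is uniformly bounded outside $Z$.

Pass to a subsequence on which $(t,b,\alpha,\theta)\to(\bar t,\bar b,\bar\alpha,\bar\theta)$. The unit mass of $\varphi_\delta$ escapes to infinity, where $h$ vanishes, so $\int\varphi_\delta\,dS\to\bar\alpha$. Dominated convergence now gives
$$\Psi_\delta'(t)\to\bar\alpha\int\Big[\frac{h}{1-\bar\theta\bar th}-\frac{h}{1-\bar th/\bar b}\Big]d\nu. \tag{13}$$

Suppose that $b<b_1$ infinitely often. Since $\|\chi_\delta\|_1\to0$, (11) forces $\sup\sigma\to\infty$ along those terms. Then $\bar\theta=1/\bar b$, and the limit in (13) is zero. Otherwise, $\bar b=b_1$ and $0\le\bar\theta\le1/b_1$. The limit then has modulus at most $2\pi C_1H\|h\|_1/b_1$. This proves (9).

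**Step 5: integration.** By (8), $\Psi_\delta(t)$ differs from $\min_bF(f_{t,b})$ by at most $1/b_1+O(\delta^2)$. At $t=0$, this minimum tends to $\min_bN_F(b,I_b(h))$ by (6). At $t=1$, it equals $F(h+b_0\chi_\delta)$, and Lemma B.1 gives
$$F(h)\le F(h+b_0\chi_\delta)\le F\big(\tfrac{b_0}Hh+b_0\chi_\delta\big)\to\tfrac{b_0}HF(h).$$
Integrating (9), we obtain
$$F(h)-\frac{C+2}{b_1}\le\min_{b\in[b_0,b_1]}N_F(b,I_b(h))\le\frac{b_0}HF(h)+\frac{C+2}{b_1}.$$
Let $b_1\to\infty$, and then $b_0\downarrow H$. This proves (1) for $h$, with $N=N_F$.

**Step 6: general spectra.** Both sides of (1) depend only on $f^\downarrow$. We may thus take $f$ scalar, even and nonzero.

Approximate $f$ by continuous even functions with compact support in $\mathbb R\setminus\{0\}$, without increasing the supremum. By Weierstrass' theorem, approximate these by $\omega^2(1+\omega^2)^{-2}$ times squares of polynomials in $1/(1+\omega^2)$. This gives functions $h_k$ as in Step 2, with $h_k\to f$ in $L^1$ and $\|h_k\|_\infty\to\|f\|_\infty$.

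By Lemma B.1, $F(h_k)\to F(f)$. For each $\eta'>0$, $I_b(h_k)\to I_b(f)$ uniformly over $b\ge\|f\|_\infty+\eta'$. For $f$, and for $h_k$ with $k$ large, restricting $b$ to this range changes the infimum in (1) by at most $N_F(2\eta',0)$. So (1) passes to the limit. ∎

### B.3 Proof of (a)⇒(b) and Corollary 4.2(1)

Let $(A_c,B_c,C_c)$ be a stable closed loop, and let $b>\|\mathbf T\|_{\mathcal H_\infty}^2$. By [14], $I_b(\mathbf T^*\mathbf T)=\operatorname{tr}(B_c^{\mathsf T}P_0B_c)$, where $P_0$ is the stabilizing solution of
$$A_c^{\mathsf T}P_0+P_0A_c+b^{-1}P_0B_cB_c^{\mathsf T}P_0+C_c^{\mathsf T}C_c=0.$$
The positive definite solutions of the corresponding strict inequality dominate $P_0$ and approach it.

Fix $\ell>0$. By (1), a policy has cost below $\ell$ if and only if there are $b,\Gamma,P$ such that
$$\begin{bmatrix}\mathcal A+\mathcal A^{\mathsf T}&\mathcal B&\mathcal C^{\mathsf T}\\\mathcal B^{\mathsf T}&-bI&0\\\mathcal C&0&-I\end{bmatrix}\prec0,\qquad\begin{bmatrix}\Gamma&\mathcal B^{\mathsf T}\\\mathcal B&\mathcal P\end{bmatrix}\succ0,\qquad N(b,\operatorname{tr}\Gamma)<\ell^2, \tag{14}$$
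where $(\mathcal P,\mathcal A,\mathcal B,\mathcal C)=(P,PA_c,PB_c,C_c)$.

We apply the change of variables of [18] to a policy of order $q\ge n$. Let $[Y\ \ \Xi]$ and $[X\ \ \Theta]$ be the first $n$ rows of $P$ and $P^{-1}$. By strictness, we may assume that $\Theta$ has full row rank. Put
$$\hat B=\Xi B_{\mathsf K},\qquad\hat C=C_{\mathsf K}\Theta^{\mathsf T},\qquad\hat A=\Xi A_{\mathsf K}\Theta^{\mathsf T}+\hat BC_2X+YB_2\hat C+YAX.$$
Congruence with the injective matrix $\begin{bmatrix}X&I\\\Theta^{\mathsf T}&0\end{bmatrix}$ gives (14) with
$$\mathcal P=\begin{bmatrix}X&I\\I&Y\end{bmatrix},\qquad\mathcal A=\begin{bmatrix}AX+B_2\hat C&A\\\hat A&YA+\hat BC_2\end{bmatrix},$$
$$\mathcal B=\begin{bmatrix}B_1\\YB_1+\hat BD_{21}\end{bmatrix},\qquad\mathcal C=\begin{bmatrix}C_1X+D_{12}\hat C&C_1\end{bmatrix}.$$
These inequalities define a convex set $\mathcal F_\ell$ that does not depend on $q$.

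Conversely, take a point of $\mathcal F_\ell$ and any invertible $\Xi\in\mathbb R^{n\times n}$. Since $\mathcal P\succ0$, the matrix $\Theta^{\mathsf T}=\Xi^{-1}(I-YX)$ is invertible. The formulas above then recover, continuously, a policy of order $n$ with cost below $\ell$. This proves (b). Since (b)⇒(c) is immediate, Theorem 4.1 follows.

Now let a policy of order $n$ have cost below $\ell$, and let $J^\star<\ell'\le\ell$. Keep $\Xi$ fixed, and join the policy's point in $\mathcal F_\ell$ to a point of $\mathcal F_{\ell'}$ by a segment. This gives a path in $\{J_n<\ell\}$ that ends below $\ell'$. Hence $J_n$ has no trap. For $q>n$, first add $q-n$ decoupled stable states to the plant. ∎

### B.4 Proof of Corollary 4.2(2)

By Appendix B.2, no finite order suffices for some plant $P$ of the form (7). For $\epsilon>0$, let $P_\epsilon$ have disturbances $(w,v)$ and
$$y=\tfrac1{s+1}w+\epsilon v,\qquad z=\Big(Gw,\ E_0w+\tfrac{s-1}{(s+1)^2}u,\ \epsilon u\Big).$$
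It has a stable realization with two more states than $P$.

Deleting a row and a column of its closed loop leaves the closed loop of $P$ under $\mathbf K/(s+1)^2$. Hence
$$J_q^\star(P_\epsilon)\ge J_{q+2}^\star(P)>J^\star(P).$$
Conversely, given a stabilizing policy $\mathbf K$ for $P$, apply $\mathbf K(s+1)^2/(1+\tau s)^2$ to $P_\epsilon$. Letting $\epsilon\to0$ and then $\tau\to0$ gives $\limsup_{\epsilon\to0}J^\star(P_\epsilon)\le J^\star(P)$. Thus there are arbitrarily large $q$ for which $J_q^\star(P_\epsilon)<J_{q-1}^\star(P_\epsilon)$ holds for some $\epsilon$.

Let $n_*$ be the order of $P$ plus nine, and let $n'\ge n_*$. Pad $w$ and the state-dependent part of $z$ with zero channels to dimension $n'$. This does not change the cost. Apply the construction of Appendix A.3. It preserves the separate process noise, measurement noise, state cost and control cost.

Within this structure, an arbitrarily small perturbation gives all the controllability and observability conditions of [1], and preserves (4). Finally, orthogonal changes of $w$ and $z$ replace the square noise and cost matrices by positive semidefinite square roots without changing the norm. The resulting plant is standard and has the required trap. ∎
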